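\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{makecell}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the Limits of Accuracy in\\ Opinion Dynamics with Random Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a social network can adopt the opinion of a single stubborn agent when opinions are revealed only through Bernoulli distributed actions. In this Random Actions model, herding is known to occur when the stubborn opinion is $0$ or $1$. We consider a stubborn opinion $p\in(0,1)$, $N$ ordinary agents, a constant step size $\alpha\in(0,1)$, and any deterministic, possibly time-varying, network under which the expected opinions tend to $p$ from every initial state. We prove that the mean square error, averaged over agents and time, is at least
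$p(1-p)\,\alpha/\big(1+\sqrt{N+(1-\alpha)^2}\big)$,
and that exactly one fixed network attains this value. The bound extends to a slowly drifting agent, provided that the expected opinions track it. For fixed networks we then determine the trade-off between the total error of the individuals and the precision of the best weighted poll, up to an additive constant that depends only on $\alpha$. Finally, for a stubborn agent we show that the smallest average $q$th absolute moment of the error is of order $N^{-q/4}$ for $q\geq2$, where a uniform network achieves it, and of order $N^{-q/(q+2)}$ for $0<q<2$, where a hierarchy does.
\end{abstract}

\section{Introduction}
Many models of opinion formation descend from that of DeGroot \cite{degroot}, in which agents repeatedly average the opinions of those they trust; see \cite{proskurnikov} for a survey. Leshem and Scaglione \cite{leshem} proposed a variant in which opinions are private. Agent $k$ displays only an action $A_k[n]\in\{0,1\}$, whose mean is its opinion $X_k[n]$, and the opinions evolve as
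\begin{equation}\label{eq:RA}
\m X[n+1]=(1-\alpha)\m X[n]+\alpha\m T\m A[n],
\end{equation}
where $\m T$ is a stochastic trust matrix and $\alpha\in(0,1)$. This is known as the Random Actions (RA) model.

Abrahamsson, Danev and Larsson \cite{adl} studied both models with one stubborn agent, assuming that the other agents are strongly connected and that at least one of them trusts the stubborn agent. In the DeGroot model, everyone then adopts the stubborn opinion, whatever its value. For the RA model they proved that all opinions converge to $0$ in probability if the stubborn opinion is $0$, and also if it is replaced by a drifting opinion $f[n]\to0$. The same authors later established almost sure consensus, including for a stubborn agent with an extreme opinion \cite{adl2024}. These results do not cover a stubborn opinion strictly between $0$ and $1$, and they do not say how closely a drifting agent can be followed.

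Persistent fluctuations are familiar from related models. For gossip and voter dynamics with disagreeing stubborn agents, the stationary variances on a given graph were expressed through coupled random walks in \cite{acemoglu,yildiz}. Hunter and Zaman \cite{hunter} showed that the fluctuations caused by random messages vanish when the step sizes decrease at a suitable rate. For consensus under additive noise, the steady-state error was minimized over symmetric weights in \cite{xiao} and related to hitting times in \cite{jadbabaie}. Error bounds under randomized quantization appear in \cite{carli}. The question of which networks aggregate noisy information well was studied for the DeGroot model in \cite{golub}.

Our interest is in the best accuracy that \emph{any} network can achieve in the RA model. What distinguishes this from a problem with additive noise is that the network controls its own noise level. An agent whose opinion is near $0$ or $1$ acts almost deterministically, and can therefore store one bit for a long time. A network may sacrifice some agents as memory cells for the benefit of the others, and a lower bound must account for every such scheme.

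\section{Contributions}
We give an exact limit on how far the results of \cite{adl} extend to opinions inside $(0,1)$. Proposition~\ref{prop:floor} determines the smallest mean square error for every number $N$ of ordinary agents and every $\alpha$. The minimum is over all deterministic networks whose expected opinions follow the stubborn or slowly drifting agent, including networks that are rewired at every step. The root mean square error is at best of order $N^{-1/4}$, whereas averaging $N$ independent actions would give $N^{-1/2}$. The unique optimal fixed network is uniform, so sacrificing agents does not pay.

It does pay under other criteria. Proposition~\ref{prop:poll} determines how much the precision of a poll of a fixed network can gain from the inaccuracy of its members. Proposition~\ref{prop:moments} finds the optimal order of every absolute moment of the error, and shows that the mean square is the borderline case: for every lower moment, a hierarchy beats the uniform network by a power of $N$. Table~\ref{table:summary} gives an overview.

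To our knowledge these bounds are new, but several ingredients are classical. The variance calculation for the uniform network is of the same kind as for Wright's island model \cite{wright}, and optimizing it is a scalar Riccati problem. The quantity that drives our proofs is the capacity of a kernel in the sense of potential theory \cite{fuglede}. A fourth-root limit on noise suppression was found in \cite{lestas} for molecular feedback, in a different model and by information-theoretic methods.

\begin{table}
\centering
\caption{Best achievable accuracy among admissible networks with $N$ ordinary agents and a stubborn opinion $p\in(0,1)$. The second row concerns fixed networks with total normalized error $S$. Implied constants do not depend on $N$.}
\label{table:summary}
\begin{tabular}{c|c|c}
Criterion & Best value & Network\\
\hline
\makecell{Normalized mean\\ square error} & $\alpha/(1+\sqrt{N+(1-\alpha)^2})$ & Uniform\\
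\hline
\makecell{Precision of\\ the best poll} & \makecell{$S+(\alpha^{-1}-\alpha)\sqrt{N-S}$\\ ${}+O(1)$} & \makecell{Uniform plus\\ recorders}\\
\hline
Moment $q\geq2$ & $\Theta(N^{-q/4})$ & Uniform\\
\hline
Moment $0<q<2$ & $\Theta(N^{-q/(q+2)})$ & \makecell{Recorders\\ and readers}
\end{tabular}
\end{table}

\section{Models and Definitions}
Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector, $\m J=\one\one^T$, $|\m x|=\one^T\m x$ for $\m x\geq\zero$, and $\rho(\cdot)$ for the spectral radius. The diagonal matrix with entries $a_k$ is $\diag(a_k)$.

\subsection{The RA Model with a Stubborn or Drifting Agent}
There are $N+1$ agents, $N\geq1$. Agent $1$, the \emph{source}, has a deterministic opinion $f[n]\in(0,1)$. The ordinary agents have opinions $\m Y[n]\in[0,1]^N$ and actions $\m B[n]\in\{0,1\}^N$, so that $\m X[n]$ stacks $f[n]$ and $\m Y[n]$, and $\m A[n]$ stacks $A_1[n]$ and $\m B[n]$. Given all earlier actions, the $A_i[n]$ are independent Bernoulli variables with means $X_i[n]$. The vector $\m Y[0]$ is deterministic, and
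\begin{equation}\label{eq:update}
\m Y[n+1]=(1-\alpha)\m Y[n]+\alpha\big(\m Q_n\m B[n]+\m r_nA_1[n]\big).
\end{equation}
A \emph{network} is a deterministic sequence of $N\times N$ matrices $\m Q_n\geq\zero$ with $\m r_n=\one-\m Q_n\one\geq\zero$. It is \emph{fixed} if $\m Q_n=\m Q$ for all $n$, in which case we drop the subscript. We put
\[
\m M_n=(1-\alpha)\m I+\alpha\m Q_n,\qquad \sigma^2[n]=f[n](1-f[n]).
\]
Throughout the paper the source is assumed to drift \emph{slowly}:
\begin{equation}\label{eq:slow}
f[n+1]-f[n]=o(\sigma^2[n]),\quad n\to\infty.
\end{equation}
This implies $\sigma^2[n+1]/\sigma^2[n]\to1$. It covers a \emph{stubborn} source, $f[n]=p$, for which we write $\sigma^2=p(1-p)$. It also covers every drift $f[n]\to0$ with $f[n+1]/f[n]\to1$.

\subsection{Admissible Networks and Their Error}
A network is \emph{admissible} if, for every $\m Y[0]$ and every $k$,
\begin{equation}\label{eq:admissible}
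\E[Y_k[n]]-f[n]=o(\sigma^2[n]).
\end{equation}
For a stubborn source this says that the expected opinions tend to $p$, or equivalently that $\m M_n\cdots\m M_0\to\zero$. We will see that a fixed network is admissible exactly when $\rho(\m Q)<1$. This holds for all networks considered in \cite{adl}, by Lemma~1 of that paper. The \emph{normalized mean square error} is
\begin{equation}\label{eq:error}
\mathcal E=\liminf_{L\to\infty}\frac1{LN}\sum_{n=0}^{L-1}\sum_{k=1}^N\frac{\E[(Y_k[n]-f[n])^2]}{\sigma^2[n]}.
\end{equation}

\subsection{Precision}
For a symmetric matrix $\m V\geq\zero$, define its \emph{precision} by
\begin{equation}\label{eq:precision}
z(\m V)=\sup_{\m x\geq\zero}\big(2|\m x|-\m x^T\m V\m x\big)
=\frac1{\min_{\m w}\m w^T\m V\m w},
\end{equation}
where $\m w$ ranges over probability vectors and $1/0=\infty$. The two expressions agree, as one sees by optimizing over $t$ in $\m x=t\m w$. If $\m V$ is the covariance matrix of the opinions, then $z(\m V)$ is the reciprocal variance of the best weighted poll $\m w^T\m Y$.

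It follows from \eqref{eq:precision} that $z(\m V)$ is non-increasing in each entry, that $z(t\m V)=z(\m V)/t$ for $t>0$, that $1/z(\m V)$ is continuous, and that $V_{kk}\geq1/z(\m V)$. If $z(\m V)<\infty$, then the supremum is attained, and the first-order conditions at a maximizer $\m x$ give
\begin{equation}\label{eq:kkt}
\begin{gathered}
\m V\m x\geq\one,\qquad (\m V\m x)_k=1\ \text{ if }x_k>0,\\
\m x^T\m V\m x=|\m x|=z(\m V).
\end{gathered}
\end{equation}

\section{Results}
The results are expressed in terms of $R=\sqrt{N+(1-\alpha)^2}$ and the constants
\begin{equation}\label{eq:constants}
\begin{aligned}
v_*&=\frac{\alpha}{R+1}, & z_*&=\frac1{v_*},\\
\varepsilon&=\frac1{R+\alpha}, & s&=1-\alpha\varepsilon=\frac R{R+\alpha}.
\end{aligned}
\end{equation}
Note that $\sqrt N/\alpha<z_*\leq3\sqrt N/\alpha$ and that
\begin{equation}\label{eq:identity}
\frac N{1-v_*}=(R+1)(R-1+\alpha).
\end{equation}
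The \emph{uniform network} is the fixed network with $\m r=\varepsilon\one$ and $\m Q=(1-\varepsilon)\m J/N$. Our first proposition says that no admissible network does better.

\begin{proposition}\label{prop:floor}
Let the source satisfy \eqref{eq:slow}. For every admissible network, fixed or not, and every $\m Y[0]$,
\[
\mathcal E\geq v_*=\frac{\alpha}{1+\sqrt{N+(1-\alpha)^2}}.
\]
Among fixed admissible networks, equality holds for the uniform network and for no other.
\end{proposition}

The proof uses two lemmas. Their proofs, like those of the later lemmas, are deferred to the appendix. The first is a routine description of the mean $\m\mu[n]$ and the covariance matrix $\m C[n]$ of $\m Y[n]$.

\begin{lemma}\label{lem:moments}
(a) The linear map
\[
\mathcal L_n(\m C)=\m M_n\m C\m M_n^T-\alpha^2\m Q_n\diag(C_{kk})\m Q_n^T
\]
preserves entrywise non-negativity, and
\begin{equation}\label{eq:cov}
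\begin{aligned}
\m C[n+1]={}&\mathcal L_n(\m C[n])+\alpha^2\sigma^2[n]\,\m r_n\m r_n^T\\
&+\alpha^2\m Q_n\diag\big(\mu_k[n](1-\mu_k[n])\big)\m Q_n^T.
\end{aligned}
\end{equation}
Moreover, $\m C[n]\geq\zero$ and $C_{kk}[n]\leq\mu_k[n](1-\mu_k[n])$.

(b) A fixed network is admissible if and only if $\rho(\m Q)<1$. In that case $\m C[n]/\sigma^2[n]$ converges to the unique solution $\m V$ of
\begin{equation}\label{eq:stationary}
\m V=\m M\m V\m M^T+\alpha^2\big(\m Q\diag(1-V_{kk})\m Q^T+\m r\m r^T\big).
\end{equation}
This matrix is positive semidefinite and depends continuously on $\m Q$. It satisfies $\m V\geq\zero$, $V_{kk}\leq1$, $z(\m V)<\infty$ and $\mathcal E=\tr\m V/N$.
\end{lemma}

The second lemma is the main step. It says that any precision in excess of $z_*$ decays geometrically, unless some agents are less accurate than the best poll. The bound does not depend on the trust matrix.

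\begin{lemma}\label{lem:step}
Let $\m V\geq\zero$ be symmetric, put $v_k=\min\{V_{kk},1\}$, and let
\[
\m V'=\m M_n\m V\m M_n^T+\alpha^2\big(\m Q_n\diag(1-v_k)\m Q_n^T+\m r_n\m r_n^T\big).
\]
Suppose that $z=\max\{z_*,z(\m V)\}$ is finite, and put $m=N^{-1}\sum_kv_k-1/z$. Then $0\leq m\leq1$ and
\[
z(\m V')\leq z_*+s^2(z-z_*)+(1-s^2)\,\alpha z_*^2\,m.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
We first apply Lemma~\ref{lem:step} along the trajectory, then average over time, and finally treat the case of equality.

Let $\tau[n]$ be the smallest of $\sigma^2[n]$ and the $N$ numbers $\mu_k[n](1-\mu_k[n])$. By \eqref{eq:slow} and \eqref{eq:admissible}, $\tau[n]/\sigma^2[n]\to1$ and $\gamma_n=\tau[n+1]/\tau[n]\to1$. Choose $n_0\geq1$ such that $\tau[n]>0$ for $n\geq n_0-1$. For $n\geq n_0$ put $\m V[n]=\m C[n]/\tau[n]$. By \eqref{eq:cov},
\[
\m C[n]\geq\alpha^2\tau[n-1]\big(\m Q_{n-1}\m Q_{n-1}^T+\m r_{n-1}\m r_{n-1}^T\big).
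\]
Since $|\m Q_{n-1}^T\m w|+\m r_{n-1}^T\m w=1$ for every probability vector $\m w$, it follows that $z(\m V[n])<\infty$.

Let $v_k[n]$, $z[n]$, $m[n]$ and $\m V'[n]$ be the quantities of Lemma~\ref{lem:step} for $\m V=\m V[n]$. The number $\mu_k[n](1-\mu_k[n])-C_{kk}[n]$ is non-negative and at least $\tau[n](1-V_{kk}[n])$, so it is at least $\tau[n](1-v_k[n])$. Hence \eqref{eq:cov} gives $\m C[n+1]\geq\tau[n]\m V'[n]$, and therefore $z(\m V[n+1])\leq\gamma_nz(\m V'[n])$. The bound in Lemma~\ref{lem:step} is at least $z_*$, so
\[
\frac{z[n+1]}{\max\{1,\gamma_n\}}\leq z_*+s^2(z[n]-z_*)+(1-s^2)\alpha z_*^2m[n].
\]
Because $s<1$, $m[n]\leq1$ and $\gamma_n\to1$, the sequence $z[n]$ is bounded.

Write $\av{\cdot}$ for the average over $n_0\leq n<n_0+L$, and let $L\to\infty$. By boundedness, the average of the left-hand side above is $\av z+o(1)$. After rearranging and dividing by $1-s^2$ we get
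\begin{equation}\label{eq:key}
\av z\leq z_*+\alpha z_*^2\av m+o(1).
\end{equation}
On the other hand, convexity of $1/z$ gives
\[
\frac{\tr\m V[n]}N\geq m[n]+\frac1{z[n]}\geq m[n]+v_*-\frac{z[n]-z_*}{z_*^2}.
\]
Averaging and inserting \eqref{eq:key} yields
\begin{equation}\label{eq:floor}
\frac{\av{\tr\m V}}N\geq v_*+(1-\alpha)\av m-o(1).
\end{equation}
Since $\E[(Y_k[n]-f[n])^2]\geq\tau[n]V_{kk}[n]$ and $\tau[n]/\sigma^2[n]\to1$, we conclude that $\mathcal E\geq v_*$.

For the case of equality, consider the strictly convex function
\[
\phi(t)=v_*(1-\alpha t)^2+\alpha^2\Big(\frac{1-v_*}N(1-t)^2+t^2\Big).
\]
Using \eqref{eq:constants} and \eqref{eq:identity}, we find
\begin{align*}
\phi(\varepsilon)&=\frac{\alpha R^2+\alpha^2(R-1+\alpha)+\alpha^2(R+1)}{(R+1)(R+\alpha)^2}=v_*,\\
\phi'(\varepsilon)&=\frac{2\alpha^2\big(-R-1+(R+1)\big)}{(R+1)(R+\alpha)}=0.
\end{align*}
The uniform network has $\rho(\m Q)=1-\varepsilon<1$, and with $\m V=v_*\m J$ every entry of \eqref{eq:stationary} reads $v_*=\phi(\varepsilon)$. It therefore has $\mathcal E=v_*$.

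Conversely, let a fixed admissible network have $\tr\m V=Nv_*$. Then $\m V[n]\to\m V$, so $m[n]\to v_*-\min\{v_*,1/z(\m V)\}$. By \eqref{eq:floor} this limit is zero, that is, $\m w^T\m V\m w\geq v_*$ for all probability vectors $\m w$. Unit vectors give $V_{kk}\geq v_*$, and hence $V_{kk}=v_*$ for all $k$. Midpoints of two unit vectors then give $V_{jk}\geq v_*$, while $V_{jk}\leq v_*$ because $\m V$ is positive semidefinite. Thus $\m V=v_*\m J$, and the $k$th diagonal entry of \eqref{eq:stationary} gives
\begin{align*}
v_*&=v_*(1-\alpha r_k)^2+\alpha^2\Big((1-v_*)\sum_jQ_{kj}^2+r_k^2\Big)\\
&\geq\phi(r_k)\geq v_*.
\end{align*}
The first inequality is Cauchy--Schwarz, and equality in it forces row $k$ of $\m Q$ to be constant. Equality in the second forces $r_k=\varepsilon$.
\end{proof}

In the uniform network a poll is asymptotically no more accurate than a single agent. The next proposition determines the price of a better poll. For a fixed admissible network, $1-V_{kk}$ is the limit of $\E[Y_k[n](1-Y_k[n])]/\sigma^2[n]$. Hence the total error $\tr\m V\in[Nv_*,N]$ can also be read as an effective number of polarized agents. Put
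\[
\Psi(S)=S+\big(\alpha^{-1}-\alpha\big)\sqrt{N-S}.
\]

\begin{proposition}\label{prop:poll}
Every fixed admissible network satisfies
\[
z(\m V)\leq\Psi(\tr\m V)+2\alpha^{-2}+3.
\]
Conversely, for every $S\in[Nv_*,N]$ there is a fixed admissible network, with $\m Q$ irreducible, such that $|\tr\m V-S|<1$ and $z(\m V)>\Psi(\tr\m V)$.
\end{proposition}

The matrix $\m W=\m V+\diag(1-V_{kk})$ is the limiting normalized covariance matrix of the actions $\m B[n]$. The proof rests on the fact that polling the actions is almost as good as polling the private opinions.

\begin{lemma}\label{lem:actions}
For every fixed admissible network, $z(\m V)\leq z(\m W)+\alpha^{-2}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:poll}]
Write $v_k=V_{kk}$, $S=\tr\m V$ and $c=z(\m W)$, and let $\m x$ be a maximizer in \eqref{eq:precision} for $\m W$. Since $\m W\geq\m V\geq\zero$ and $W_{kk}=1$, \eqref{eq:kkt} shows that $x_k\leq1$, and that $(\m V\m x)_k\leq1$ whenever $x_k>0$. Let $\delta=\sum_kx_k^2(1-v_k)$. Then $\m x^T\m V\m x=c-\delta$, so $z(\m V)\geq c+\delta$, and Lemma~\ref{lem:actions} gives $\delta\leq\alpha^{-2}$.

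We bound $c=|\m x|$ in two ways. First, $\sum_kx_k(1-v_k)\leq\sqrt{\delta(N-S)}$ by Cauchy--Schwarz, so
\begin{equation}\label{eq:first}
c\leq\sum_kx_kv_k+\alpha^{-1}\sqrt{N-S}.
\end{equation}
Second, put $y_k=x_kv_k$ and $\m u=\m x-\m y\geq\zero$. From $V_{jk}\leq\sqrt{v_jv_k}$ and Cauchy--Schwarz,
\[
\m u^T\m V\m u\leq\Big(\sum_kx_k(1-v_k)\sqrt{v_k}\Big)^2\leq\delta\sum_kv_k(1-v_k).
\]
We also have $\m y^T\m V\m x\leq|\m y|$ and $\m y^T\m V\m y\geq\sum_ky_k^2v_k$, whence
\[
\m u^T\m V\m u\geq c-\delta-2\sum_kx_kv_k+\sum_kx_k^2v_k^3.
\]
Combining the last two displays and using $\alpha^2\delta\leq1$, we get
\begin{equation}\label{eq:second}
\alpha^2c\leq1+S+\sum_k\big(\alpha^2(2x_kv_k-x_k^2v_k^3)-v_k^2\big).
\end{equation}
Adding $1-\alpha^2$ times \eqref{eq:first} to \eqref{eq:second} gives
\begin{align*}
c\leq1+\Psi(S)&+\alpha^2\sum_k(2x_kv_k-v_k^2-x_k^2v_k^3)\\
&+(1-\alpha^2)\sum_k(x_kv_k-v_k^2).
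\end{align*}
For $x,v\in[0,1]$ we have
\begin{gather*}
2xv-v^2-x^2v^3\leq x^2(1-v^3)\leq3x^2(1-v),\\
x^2(1-v)-(xv-v^2)=(x-v)^2+xv(1-x)\geq0.
\end{gather*}
Therefore $c\leq1+\Psi(S)+(1+2\alpha^2)\delta\leq\Psi(S)+\alpha^{-2}+3$, and the first claim follows from Lemma~\ref{lem:actions}.

For the converse, call agent $i$ a \emph{recorder} with parameter $\eta\in(0,1]$ if $r_i=\eta$ and $Q_{ii}=1-\eta$. For distinct recorders $i$ and $j$ with the same parameter, \eqref{eq:stationary} gives
\begin{equation}\label{eq:recorders}
V_{ij}=\frac{\alpha\eta}{2-\alpha\eta}\leq\eta,\qquad \alpha(1-\eta)^2(1-V_{ii})\leq2\eta.
\end{equation}
Take $H\in\{0,\dots,N-1\}$ recorders, and let the other $N'=N-H$ agents form the uniform network of size $N'$, with constants $R'$, $v_*'$ and $\varepsilon'$. Their block of $\m V$ is $v_*'\m J$. The largest entry $a$ of $\m V$ between the two groups satisfies $a\leq(1-\alpha\varepsilon')a+\alpha^2\eta\varepsilon'$ by \eqref{eq:stationary}, so $a\leq\alpha\eta$. Thus, as $\eta\to0$, $\m V$ tends to the block diagonal matrix with blocks $\m I$ and $v_*'\m J$. Its trace and precision are
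\[
S_H=H+\frac{\alpha N'}{R'+1},\qquad z_H=H+\frac{R'+1}\alpha.
\]
Since $R'+1>\sqrt{N'}$ and $N'\geq N-S_H$, we have $z_H>\Psi(S_H)$.

Furthermore $S_0=Nv_*$ and $S_{N-1}>N-1$, and $S_{H+1}-S_H<1$ because $N'/(R'+1)$ increases with $N'$. Every $S\in[Nv_*,N]$ therefore satisfies $|S_H-S|<1$ for some $H$. By continuity, both strict inequalities persist for small $\eta>0$. They also persist when $\m Q$ is then replaced by the positive matrix $(1-t)\m Q+t\m J/(N+1)$ with small $t>0$.
\end{proof}

Our last proposition concerns other measures of individual error. For a stubborn source and $q>0$, let
\[
\mathcal E_q=\liminf_{L\to\infty}\frac1{LN}\sum_{n=0}^{L-1}\sum_{k=1}^N\E\big[|Y_k[n]-p|^q\big].
\]

\begin{proposition}\label{prop:moments}
Let the source be stubborn with opinion $p\in(0,1)$, let $q>0$, and put
\[
\theta=\begin{cases}q/(q+2),&q\leq2,\\ q/4,&q\geq2.\end{cases}
\]
There are constants $c_1,c_2>0$, depending only on $\alpha$, $p$ and $q$, such that the following holds for all $N$ and $\m Y[0]$. Every admissible network, fixed or not, has $\mathcal E_q\geq c_1N^{-\theta}$, and some fixed admissible network with $\m Q$ irreducible has $\mathcal E_q\leq c_2N^{-\theta}$.
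\end{proposition}

For the proof we must rule out that the variance of an agent is due to rare large deviations.

\begin{lemma}\label{lem:compare}
Let $f[n]=p$, $\m Y[0]=p\one$ and $q>0$. There are constants $c_3,c_4>0$, depending only on $p$ and $q$, such that for every network and all $k$ and $n$, the variable $Z=Y_k[n]$ satisfies
\[
c_3(\Var Z)^{q/2}\leq\E[|Z-p|^q]\leq c_4(\Var Z)^{q/2}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Run two copies $\m Y,\m Y'$ from different initial states, generating the actions of both by comparing the opinions with the same independent uniform variables. The vector $\m d[n]$ with entries $\E[|Y_k[n]-Y_k'[n]|]$ satisfies
\begin{equation}\label{eq:coupling}
\m d[n+1]\leq\m M_n\m d[n],
\end{equation}
so it tends to zero for an admissible network. As $|y-p|^q$ is uniformly continuous on $[0,1]$, $\mathcal E_q$ does not depend on $\m Y[0]$. We take $\m Y[0]=p\one$. Then $\m\mu[n]=p\one$ and, in the notation of the proof of Proposition~\ref{prop:floor}, $\tau[n]=\sigma^2$.

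Let $q\geq2$. Jensen's inequality and Proposition~\ref{prop:floor} give $\mathcal E_q\geq(\sigma^2v_*)^{q/2}$. For the uniform network, Lemma~\ref{lem:compare} gives $\mathcal E_q\leq c_4(\sigma^2v_*)^{q/2}$. Both bounds are of order $N^{-q/4}$.

Now let $q<2$, and put $e[n]=N^{-1}\sum_k\E[|Y_k[n]-p|^q]$. Since $|Y_k[n]-p|\leq1$, we have $e[n]\geq\sigma^2\tr\m V[n]/N$. Hence $\av e\geq\sigma^2\av m$ and, by \eqref{eq:floor}, $\av e\geq\sigma^2v_*-o(1)$. In particular $\mathcal E_q>0$, and \eqref{eq:key} gives
\[
\av z\leq z_*^2\big(v_*+\av m\big)+o(1)\leq\frac{2z_*^2}{\sigma^2}\av e+o(1).
\]
Next, $V_{kk}[n]\geq1/z[n]$, so Lemma~\ref{lem:compare} and Jensen's inequality give $\av e\geq c_3\sigma^q\av z^{-q/2}$. Along a sequence of $L$ for which $\av e\to\mathcal E_q$, we obtain
\[
\mathcal E_q^{1+q/2}\geq c_3\,2^{-q/2}\sigma^{2q}z_*^{-q}.
\]
Since $z_*\leq3\sqrt N/\alpha$, this is the required lower bound.

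For the upper bound, take $H=\lceil N^{2/(q+2)}\rceil$ recorders with parameter $\eta=1/H$. Let each remaining agent be a \emph{reader}, who puts trust $1/H$ in each recorder. Then $\rho(\m Q)=1-\eta<1$. By \eqref{eq:recorders}, the mean action $\bar B[n]$ of the recorders has limiting variance at most $\sigma^2(1/H+\eta)=2\sigma^2/H$. A reader obeys $Y_k[n+1]=(1-\alpha)Y_k[n]+\alpha\bar B[n]$, so Minkowski's inequality gives $V_{kk}\leq2/H$. By Jensen's inequality,
\[
\mathcal E_q\leq\frac1N\sum_k(\sigma^2V_{kk})^{q/2}\leq\frac HN+H^{-q/2}\leq3N^{-\theta}.
\]
The sum is continuous in $\m Q$. We can thus make $\m Q$ positive, as in the previous proof, at the cost of replacing $3$ by $4$.
\end{proof}

\section{A Comparison with the Results in \cite{adl}}
Proposition~2 of \cite{adl} has no counterpart for a stubborn opinion in $(0,1)$. Indeed, the opinions are bounded, so convergence in probability to $p$ would give $\mathcal E=0$. The lower bound $v_*$ is not caused by the randomness of the source alone. If the ordinary agents could observe each other's opinions, then the choice $\m r=t\one$, $\m Q=(1-t)\m J/N$ would give the normalized error $\alpha t/(2-\alpha t)$, which tends to zero with $t$ for every $N$.

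For the drifting agent in Proposition~3 of \cite{adl}, suppose that $f[n]\to0$ and $f[n+1]/f[n]\to1$. Lemma~\ref{lem:moments} and our Proposition~\ref{prop:floor} show that every network considered there satisfies
\begin{equation}
\lim_{n\to\infty}\frac1{Nf[n]}\sum_{k=1}^N\E\big[Y_k^2[n]\big]=\frac{\tr\m V}N\geq v_*,
\end{equation}
with equality only for the uniform network. Thus herding takes place in mean square at exactly the rate $f[n]$, although the squared expected opinions decay like $f^2[n]$, and $v_*$ is the best possible constant.

Two examples show that neither admissibility nor the time average can be removed from Proposition~\ref{prop:floor}.
\begin{enumerate}
\item Let $p=1/2$. Let two agents start at $0$ and $1$ and trust only themselves, and let all others trust these two equally. This network ignores the source, and it has $\mathcal E=2/N$.
\item Let $N$ be even, $f[n]=p$ and $\m Y[0]=p\one$, and alternate between two phases. The first uses $N/2$ recorders with $\eta=2/N$ and $N/2$ readers. By \eqref{eq:coupling}, its length can be chosen so that it ends with the readers having mean square error at most $2/N$, whatever state it starts from. In the second phase, which lasts $\lceil\alpha^{-1}\log N\rceil$ steps, everyone divides their trust equally among the readers. The common opinion of the readers is then a martingale whose increments have variance at most $\alpha^2/(2N)$, and its distance to any other opinion shrinks by the factor $1-\alpha$ per step. This periodic network is admissible, yet at the end of each period every agent has mean square error $O(N^{-1}\log N)$.
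\end{enumerate}

\section{Possible Extensions, Open Problems and Conclusions}
We have found the exact limit on the mean square accuracy with which an admissible network follows a stubborn or slowly drifting agent in the RA model. Neither a hierarchy nor a predetermined schedule of rewiring improves on uniform trust. For lower moments the conclusion is different. If all agents of a fixed admissible network have the same limiting variance, then Proposition~\ref{prop:floor} and Lemma~\ref{lem:compare} give $\mathcal E_q\geq c_3(\sigma^2v_*)^{q/2}$, which for $q<2$ exceeds the optimum by a power of $N$. Under these criteria, a fixed network of optimal order must treat its members unequally.

The following questions remain:
\begin{itemize}
\item What are the sharp constants in Proposition~\ref{prop:moments} for $q\neq2$?
\item What is the time-averaged analogue of Proposition~\ref{prop:poll} for networks that are not fixed?
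\item What is the smallest error when each agent may trust only a prescribed number of others?
\item How much can be gained if the trust may depend on the observed actions?
\end{itemize}

\appendix
\begin{proof}[Proof of Lemma \ref{lem:moments}]
(a) If $\m C\geq\zero$, then $\m M_n\geq\alpha\m Q_n\geq\zero$ implies
\begin{equation}\label{eq:sandwich}
\zero\leq\mathcal L_n(\m C)\leq\m M_n\m C\m M_n^T.
\end{equation}
Rewrite \eqref{eq:update} as
\begin{equation}\label{eq:noise}
\begin{aligned}
\m Y[n+1]={}&\m M_n\m Y[n]+\alpha f[n]\m r_n\\
&+\alpha\m Q_n(\m B[n]-\m Y[n])\\
&+\alpha\m r_n(A_1[n]-f[n]).
\end{aligned}
\end{equation}
The variables $A_i[n]-X_i[n]$ are centered, mutually uncorrelated and uncorrelated with $\m Y[n]$. The variance of $A_1[n]-f[n]$ is $\sigma^2[n]$, and that of $B_k[n]-Y_k[n]$ is
\[
\E[Y_k[n](1-Y_k[n])]=\mu_k[n](1-\mu_k[n])-C_{kk}[n].
\]
This proves \eqref{eq:cov} and the bound on $C_{kk}[n]$. Since $\m C[0]=\zero$, induction gives $\m C[n]\geq\zero$.

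(b) By the Perron--Frobenius theorem, $\rho(\m M)=1-\alpha+\alpha\rho(\m Q)$. The means from two initial states $\m y,\m y'$ differ by $\m M^n(\m y-\m y')$, so admissibility requires $\rho(\m Q)<1$.

Assume now that $\rho(\m Q)<1$. By \eqref{eq:sandwich}, the iterates of $\mathcal L$ tend to zero on non-negative matrices, and hence on all matrices. Thus $\rho(\mathcal L)<1$. We use the following fact: if $\mathcal A$ is a linear map on a finite-dimensional space with $\rho(\mathcal A)<1$, and
\[
\xi_{n+1}=\beta_n(\mathcal A\xi_n+g_n),\qquad \beta_n\to1,\quad g_n\to g,
\]
then $\xi_n\to(\mathrm{id}-\mathcal A)^{-1}g$. This is seen by choosing a norm in which $\mathcal A$ is a contraction.

Take $\beta_n=\sigma^2[n]/\sigma^2[n+1]$. Since $\m M\one+\alpha\m r=\one$, the vectors $\xi_n=(\m\mu[n]-f[n]\one)/\sigma^2[n]$ satisfy such a recursion with $\mathcal A=\m M$ and $g_n=(f[n]-f[n+1])\one/\sigma^2[n]\to\zero$. This proves admissibility. By \eqref{eq:cov}, the matrices $\xi_n=\m C[n]/\sigma^2[n]$ then satisfy it with $\mathcal A=\mathcal L$ and $g=\alpha^2(\m Q\m Q^T+\m r\m r^T)$. Their limit $\m V=(\mathrm{id}-\mathcal L)^{-1}g$ is the unique solution of \eqref{eq:stationary}, and it is continuous in $\m Q$. Semidefiniteness, $\m V\geq\zero$ and $V_{kk}\leq1$ pass to the limit. From $\m V\geq g$ we get $z(\m V)<\infty$. Finally, the squared bias is $o(\sigma^4[n])$, so $\mathcal E=\tr\m V/N$.
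\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Since $V_{kk}\geq1/z$ and $z>1$, we have $v_k\in[1/z,1]$, and so $0\leq m\leq1$. Fix $\m x\geq\zero$ and put
\[
\m u=\m M_n^T\m x,\qquad\m b=\alpha\m Q_n^T\m x,\qquad h=\alpha\m r_n^T\m x.
\]
Then $\m u\geq\m b\geq\zero$ and
\begin{gather}
|\m u|+h=|\m x|,\qquad|\m b|+h=\alpha|\m x|,\label{eq:mass}\\
\m x^T\m V'\m x=\m u^T\m V\m u+\sum_k(1-v_k)b_k^2+h^2.\label{eq:form}
\end{gather}
A large entry $b_k$ contributes little to the middle term if $v_k$ is close to $1$, but it then contributes to the first term. To exploit this we truncate at the level
\[
\ell=s+\varepsilon=\frac{R+1}{R+\alpha}.
\]
Let $d_k=\max\{b_k-\ell,0\}$, $\tilde{\m b}=\m b-\m d$ and $\tilde{\m u}=\m u-\m d$, so that $\tilde{\m u}\geq\tilde{\m b}\geq\zero$ and $\tilde b_k\leq\ell$. Because $\m V\geq\zero$,
\[
\m u^T\m V\m u-\tilde{\m u}^T\m V\tilde{\m u}\geq\sum_kv_k(u_k^2-\tilde u_k^2)\geq\sum_kv_k(b_k^2-\tilde b_k^2).
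\]
Inserting this in \eqref{eq:form} and using $b_k^2-\tilde b_k^2\geq2\ell d_k$, we get
\begin{equation}\label{eq:truncated}
\m x^T\m V'\m x\geq\tilde{\m u}^T\m V\tilde{\m u}+\sum_k(1-v_k)\tilde b_k^2+2\ell|\m d|+h^2.
\end{equation}

We now bound each quadratic term from below by a linear one. We have $h^2\geq2\ell h-\ell^2$ and, by \eqref{eq:precision},
\[
\tilde{\m u}^T\m V\tilde{\m u}\geq|\tilde{\m u}|^2/z\geq2s|\tilde{\m u}|-s^2z.
\]
With $\kappa=2\varepsilon\ell/(1-v_*)$, we claim that
\[
(1-v)t^2\geq2\varepsilon t-\frac{\varepsilon^2}{1-v_*}-\kappa\Big(v-\frac1z\Big)
\]
for $t\in[0,\ell]$ and $v\in[1/z,1]$. Both sides are affine in $v$, so it suffices to check the endpoints. At $v=1/z\leq v_*$ the claim follows from $(1-v_*)t^2+\varepsilon^2/(1-v_*)\geq2\varepsilon t$. At $v=1$ the right-hand side is at most $2\varepsilon\ell-\kappa(1-v_*)=0$.

When these bounds are inserted in \eqref{eq:truncated}, the linear terms add up, by \eqref{eq:mass}, to
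\begin{align*}
&2s|\tilde{\m u}|+2\varepsilon|\tilde{\m b}|+2\ell(|\m d|+h)\\
&\qquad=2s(|\m u|+h)+2\varepsilon(|\m b|+h)\\
&\qquad=2(s+\alpha\varepsilon)|\m x|=2|\m x|.
\end{align*}
Hence
\[
2|\m x|-\m x^T\m V'\m x\leq s^2z+\ell^2+\frac{N\varepsilon^2}{1-v_*}+N\kappa m.
\]
Finally, $1-s^2=\alpha(2R+\alpha)/(R+\alpha)^2$, and \eqref{eq:identity} gives
\begin{gather*}
\ell^2+\frac{N\varepsilon^2}{1-v_*}=\frac{(R+1)(2R+\alpha)}{(R+\alpha)^2}=(1-s^2)z_*,\\
N\kappa=2(R-1+\alpha)\ell^2\leq(2R+\alpha)\ell^2=(1-s^2)\alpha z_*^2.
\end{gather*}
Taking the supremum over $\m x\geq\zero$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:actions}]
Let $z=z(\m V)$, and let $\m x$ be a maximizer in \eqref{eq:precision} for $\m V$. Put $\m y=\m Q^T\m x$ and $g=\m r^T\m x$. By \eqref{eq:kkt}, $\m y^T\m V\m x\geq|\m y|=z-g$. Multiplying \eqref{eq:stationary} by $\m x^T$ and $\m x$ gives
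\[
z=(1-\alpha)^2z+2\alpha(1-\alpha)\m y^T\m V\m x+\alpha^2(\m y^T\m W\m y+g^2).
\]
It follows that $\m y^T\m W\m y\leq z+2(\alpha^{-1}-1)g-g^2$. Therefore
\[
z(\m W)\geq2|\m y|-\m y^T\m W\m y\geq z-\frac{2g}\alpha+g^2\geq z-\frac1{\alpha^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Put $\nu=\Var Z/\sigma^2$. Iterating \eqref{eq:noise} gives
\begin{equation}\label{eq:martingale}
Z-p=\sum_{j=0}^{n-1}\sum_{i=1}^{N+1}D_{ji},\quad D_{ji}=a_{ji}(A_i[j]-X_i[j]),
\end{equation}
where the coefficients $a_{ji}$ are deterministic and do not depend on the initial state. In lexicographic order the $D_{ji}$ are martingale differences. The conditional variances of those with first index $j$ add up to
\[
G_j=\sum_ia_{ji}^2X_i[j](1-X_i[j]),
\]
which is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the actions before time $j$.

Restart the process at time $j$ from a deterministic state $\m y\in[0,1]^N$, and let $\m C^{\m y}[l]$, $l\geq j$, be its covariance matrices. They obey \eqref{eq:cov} with $\m C^{\m y}[j]=\zero$. In that recursion the factors $\sigma^2$ and $\mu_i[l](1-\mu_i[l])$ are at most $1/4$, whereas for the original process they all equal $\sigma^2$. Since $\mathcal L_l$ preserves entrywise order, induction gives $\m C^{\m y}[l]\leq\m C[l]/(4\sigma^2)$. In particular $C^{\m y}_{kk}[n]\leq\nu/4$. The choices $\m y=\m Y[j]$ and $\m y=p\one$ give, respectively,
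\begin{equation}\label{eq:bmo}
\E\Big[\sum_{l=j}^{n-1}G_l\,\Big|\,\mathcal F_j\Big]\leq\frac\nu4,\qquad\sigma^2\sum_ia_{ji}^2\leq\frac\nu4.
\end{equation}

Let $d\geq1$ be an integer. As in the classical energy inequality \cite{garsia}, we apply the first bound in \eqref{eq:bmo} repeatedly, each time to the last index, and obtain
\[
\E\Big[\Big(\sum_jG_j\Big)^d\Big]\leq d!\!\!\sum_{j_1\leq\dots\leq j_d}\!\!\E[G_{j_1}\cdots G_{j_d}]\leq d!\Big(\frac\nu4\Big)^d.
\]
The second bound gives $D_{ji}^2\leq\nu/(4\sigma^2)$, so
\[
\sum_{j,i}\E[D_{ji}^{2d}]\leq\Big(\frac\nu{4\sigma^2}\Big)^{d-1}\sigma^2\nu.
\]
Rosenthal's inequality for martingales \cite[Theorem 2.12]{hall} bounds the $2d$th moment of the sum \eqref{eq:martingale} by a constant, depending only on $d$, times the sum of the left-hand sides of the last two displays. Hence $\E[(Z-p)^{2d}]\leq c\,(\Var Z)^d$, where $c$ depends only on $p$ and $d$.

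Jensen's inequality now gives the upper bound for every $q>0$, and the lower bound for $q\geq2$. For $q<2$, H\"older's inequality gives
\[
(\Var Z)^{4-q}\leq\E[|Z-p|^q]^2\;\E[(Z-p)^4]^{2-q},
\]
and the lower bound follows from the case $d=2$.
\end{proof}

\end{document}
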